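# DISTORTION RISK MEASURES IN LONG-HORIZON ERGODIC MDPS: A SHARP MEMORY THRESHOLD AND A CHARACTERIZATION OF THE WANG TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy gradient methods for distortion risk measures (DRMs) search over policies that remember little of their past rewards. We determine what such policies can achieve as the horizon $T$ grows. The setting is a finite ergodic Markov decision process with bounded, nondegenerate, undiscounted rewards, in which actions may carry premiums of order $T^{-1/2}$. Values are compared up to $o(\sqrt T)$. For every DRM that is finite on normal laws, $o(\sqrt T)$ memory states are worth no more than drawing a stationary policy at random, while any number of states of larger order than $\sqrt T$ attains the unrestricted optimum. These two values agree in all such models if and only if the distortion is a Wang transform. Without premiums, if mean-optimal policies differ in variance, they agree if and only if the distortion is convex or concave. The main tool is a mixed-normal Berry–Esseen theorem for martingales driven by finite-state chains that need not mix.

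## 1 INTRODUCTION

Reinforcement learning (RL) usually represents a policy as a map from the current state of a Markov decision process (MDP) to a distribution over actions. Under the expectation criterion this loses nothing. Jiang et al. (2024) keep this representation, replace the expectation by a distortion risk measure (DRM), and develop an algorithm that, under a concavity assumption, converges to the best parameter for a discretized objective. Their examples are value-at-risk (VaR), conditional value-at-risk (CVaR), the weighting function of Cumulative Prospect Theory (CPT), and the transform of Wang (2000). All four are tested on a Fair Lottery, in which the agent repeatedly chooses between two zero-mean gambles.

The best parameter need not give the best policy, because under a DRM the right action can depend on the reward collected so far. Two questions therefore precede the choice of an optimizer. For which distortions is it harmless to forget the past? For the others, can a small learned summary, such as a recurrent hidden state, recover part of the loss?

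In this paper, we answer both questions for finite ergodic MDPs with bounded, nondegenerate, undiscounted rewards and a long horizon $T$. The DRM need only be finite on normal laws. Actions may carry premiums of order $T^{-1/2}$, the scale at which mean and risk compete. The optimal DRM is then $gT$ plus a term of order at most $\sqrt T$, where $g$ is the optimal average reward. Risk preferences act on the second term, and we compare values up to $o(\sqrt T)$.

- **There is a sharp memory threshold (Theorem 2).** With $o(\sqrt T)$ memory states, no policy beats a random choice of stationary policy made before play begins. This holds even with a free clock and arbitrary randomized updates. Any number of states of larger order than $\sqrt T$ attains the unrestricted optimum.
- **Only Wang transforms never need memory (Theorem 3).** For these distortions, which include the expectation, a stationary policy is asymptotically optimal in every model. Every other distortion has a two-lottery model, possibly with premiums, in which order $\sqrt T$ states are necessary and sufficient.
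- **Without premiums, curvature decides (Theorem 4).** If mean-optimal policies differ in variance, memory is needed exactly when the distortion is neither convex nor concave. In the long-horizon Fair Lottery, memoryless policies thus lose order $\sqrt T$ under VaR and CPT, however they are trained.
- **The rate below the threshold is tight (Theorem 5).** In the two-option Fair Lottery, the best median attainable with $m$ states is $\Theta((mT)^{1/3})$ for $T^\gamma\le m\le\sqrt T$ and any fixed $\gamma>0$.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 proves the threshold, Section 5 classifies the distortions, and Section 6 treats the Fair Lottery. Section 7 concludes.

## 2 RELATED WORK

### 2.1 DRM Optimization and State Augmentation

Glynn et al. (2021) estimate DRM sensitivities. Stochastic approximation algorithms are analyzed by Jiang et al. (2024, 2025) and Cao et al. (2026). These guarantees are relative to a given parametric family. Adding the cumulative reward to the state restores optimality for CVaR (Bäuerle and Ott 2011), spectral risk measures (Bäuerle and Glauner 2021), and weighted quantile integrals (Bastani et al. 2022). The sufficiency half of our threshold is a rounded form of this augmentation. Our contribution is the converse, which covers every way of using the memory and gives the exact limiting value in each model.

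### 2.2 Central Limit Approximations

Yu et al. (2015) evaluate the risk of stationary policies by normal approximation. Closest to Section 5 is Chen et al. (2022), who study repeated lotteries under expected utility with unrestricted memory. They show that a constant risk attitude makes it asymptotically optimal to specialize in one lottery. Lemma 5 below is a DRM analogue of their differential condition for specialization.

Classical mixed-normal limit theorems for martingale arrays require nested filtrations or a related measurability condition (Hall and Heyde 1980). Controlled rewards need not satisfy these conditions, and their limits need not be mixed normal. Theorem 1 uses a bound on the number of states instead.

### 2.3 Inference with Finite Memory

Finite-memory testing goes back to Hellman and Cover (1970); see Berg et al. (2023) for a survey. Braverman et al. (2020) show that detecting a bias of order $T^{-1/2}$ in $T$ coin tosses needs polynomially many states. Braverman et al. (2021) locate a transition at bias $T^{-1/3}$. The exponent $1/3$ in our bounds has its precedent there, and Section 6 adapts their idea of evaluating recursive majorities without a stack. Lemma 1 concerns the variation of bounded martingales, studied without a state constraint by Mertens and Zamir (1977).

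## 3 PROBLEM FORMULATION & PRELIMINARIES

The state space $\mathscr S$ and action space $\mathscr A$ are finite. Given $(s_t,a_t)$, a bounded reward $r_t$ and the next state $s_{t+1}$ are drawn from a fixed kernel with state marginal $p(\cdot|s_t,a_t)$. For a fixed *premium* function $b$, the return is
$$R_T=\sum_{t=0}^{T-1}\Big(r_t+\frac{b(s_t,a_t)}{\sqrt T}\Big).$$
The case $b=0$ is an ordinary MDP that does not depend on $T$.

**Assumption 1** Every deterministic stationary policy induces an irreducible chain.

Under this assumption there are a number $g$ and a function $h$ such that
$$\Delta(s,a):=g+h(s)-\mathbb E[r_t+h(s_{t+1})\mid s_t=s,a_t=a]$$
satisfies $\min_a\Delta(s,a)=0$ for all $s$ (Puterman 1994, Section 8.4). An action is *greedy* if $\Delta=0$, and a policy is greedy if it uses only greedy actions. Put
$$\xi_t=r_t+h(s_{t+1})-\mathbb E[r_t+h(s_{t+1})\mid s_t,a_t],\qquad v(s,a)=\mathbb E[\xi_t^2\mid s_t=s,a_t=a].$$

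**Assumption 2** $v_{\min}:=\min_{s,a}v(s,a)>0$.

A *model* is an MDP with a premium function that satisfies Assumptions 1 and 2. Let $B$ and $V$ be the averages of $b(s_t,a_t)$ and $v(s_t,a_t)$ over $t<T$. Telescoping gives
$$X:=\frac{R_T-gT}{\sqrt T}=\tilde X-\frac1{\sqrt T}\sum_{t<T}\Delta(s_t,a_t)+O(T^{-1/2}),\qquad \tilde X:=B+\frac1{\sqrt T}\sum_{t<T}\xi_t. \tag{1}$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Assumption 3** The distortion is $w(u)=\omega((1-u,1))$ for a probability measure $\omega$ on $(0,1)$ with $\int|\Phi^{-1}|\,d\omega<\infty$.

The DRM of a variable with distribution function $F$ is $J=\int F^{-1}(y)\,\omega(dy)$, where $F^{-1}(y)=\inf\{x:F(x)\ge y\}$. We write $J(X)$ or $J(F)$. Note that $J(R_T)=gT+\sqrt T J(X)$. Assumption 3 covers all four examples of Jiang et al. (2024). The *Wang transforms* are
$$w(u)=\Phi(\Phi^{-1}(u)+\alpha),\qquad\text{that is,}\qquad \omega(dy)=e^{\alpha\Phi^{-1}(y)-\alpha^2/2}\,dy,\qquad\alpha\in\mathbb R. \tag{2}$$
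Assumptions 1–3 are in force throughout. Constants $c,C>0$ may change between lines, but never depend on $T$, the memory size, or the policy.

A policy with $m$ *memory states* keeps a variable $z_t\in\{1,\dots,m\}$, with $z_0$ possibly random. It draws $a_t$ given $(s_t,z_t)$, and draws $z_{t+1}$ given $(s_t,z_t,a_t,r_t,s_{t+1})$. Both rules may depend arbitrarily on $t$ and $T$. Every policy $\pi(\cdot|s;\theta)$ has $m=1$. Let $J_T(m)$ be the supremum of $J(X)$ over policies with $m$ memory states. Let $J_T(\infty)$ be the supremum over policies that may use the whole history and private randomness.

Let $\mathscr Q$ be the nonempty polytope of probability vectors $q$ on greedy pairs satisfying $\sum_aq(s',a)=\sum_{s,a}q(s,a)p(s'|s,a)$ for all $s'$. Define the compact convex set
$$K=\Big\{\Big(\sum_{s,a} q(s,a)b(s,a),\ \sum_{s,a} q(s,a)v(s,a)\Big):q\in\mathscr Q\Big\}.$$
For $\kappa=(\mu,v)$, write $\Phi_\kappa$ and $\phi_\kappa$ for the distribution function and density of $\mathcal N(\mu,v)$. For a probability measure $\nu$ on $K$, put $G_\nu=\int\Phi_\kappa\,\nu(d\kappa)$. Our benchmark and the *memory gap* are
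$$J_{\rm mix}=\max_\nu J(G_\nu),\qquad \Gamma=\liminf_{T\to\infty}J_T(\infty)-J_{\rm mix}.$$

We use two standard facts repeatedly.

**(F1)** A zero-mean martingale array converges in law to $\mathcal N(0,v)$ if its increments tend to zero uniformly and the sum of its conditional variances tends to the constant $v$ in probability (Hall and Heyde 1980, Corollary 3.1). For $\kappa\in K$, take the corresponding $q\in\mathscr Q$ of least norm and the stationary greedy policy $\pi_\kappa(a|s)\propto q(s,a)$. By the ergodic theorem and this limit theorem, $\lfloor\tau T\rfloor$ steps of $\pi_\kappa$ from any state contribute to $\tilde X$ a term with limit law $\Phi_{\tau\kappa}$.

**(F2)** By Azuma's inequality, the laws of $\tilde X$ are uniformly sub-Gaussian, as are the laws $G_\nu$. Their quantiles therefore satisfy
$$|F^{-1}(y)|\le C(1+|\Phi^{-1}(y)|). \tag{3}$$
If laws satisfying (3) converge weakly to a law of full support, then every quantile converges, and $J$ converges by dominated convergence.

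It follows that $J_{\rm mix}$ is attained. Drawing $\kappa\sim\nu$ once and following $\pi_\kappa$ achieves $J(G_\nu)$ in the limit, so $\Gamma\ge0$.

## 4 FINITE-MEMORY POLICY OPTIMIZATION

### 4.1 Mixed-Normal Approximation

A bounded martingale can have expected total variation of order $\sqrt\ell$ over $\ell$ steps. The first lemma gives a smaller bound when few states are available.

**Lemma 1** Let $Y_0,\dots,Y_\ell$ be a possibly inhomogeneous Markov chain on $n$ states, and let $u_0,\dots,u_\ell$ be complex functions with $|u_t|\le1$. Put
$$\bar u_t(y)=\mathbb E[u_{t+1}(Y_{t+1})\mid Y_t=y],\qquad D=\sum_{t<\ell}\mathbb E|\bar u_t(Y_t)-u_t(Y_t)|.$$
Then
$$\sum_{t<\ell}\mathbb E|u_{t+1}(Y_{t+1})-\bar u_t(Y_t)|\le(2+2D)^{2/3}(n\ell)^{1/3}.$$

*Proof.* Write $U_t=u_t(Y_t)$, $\bar U_t=\bar u_t(Y_t)$, $p_{t,y}=P(Y_t=y)$, and $\delta_{t,y}=\mathbb E[\,|U_{t+1}-\bar U_t|\mid Y_t=y]$. Orthogonality and Jensen's inequality give
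$$\mathbb E|U_{t+1}|^2\ge\mathbb E|\bar U_t|^2+\sum_yp_{t,y}\delta_{t,y}^2\ge\mathbb E|U_t|^2-2\,\mathbb E|\bar U_t-U_t|+\sum_yp_{t,y}\delta_{t,y}^2 .$$
Summing over $t$ yields $\sum_{t,y}p_{t,y}\delta_{t,y}^2\le1+2D$.

Let primes denote an independent copy of the chain. Given $(Y_t,Y_t')=(y,y')$, the conditional mean of $|U_{t+1}-U'_{t+1}|$ is at least $|\bar u_t(y)-\bar u_t(y')|$. When $y=y'$ this bound is zero, but Jensen's inequality applied to the copy alone gives the bound $\delta_{t,y}$. Hence
$$\mathbb E|U_{t+1}-U_{t+1}'|\ge\mathbb E|U_t-U_t'|-2\,\mathbb E|\bar U_t-U_t|+\sum_yp_{t,y}^2\delta_{t,y},$$
and so $\sum_{t,y}p_{t,y}^2\delta_{t,y}\le2+2D$. Finally, write $p\delta=(p\delta^2)^{1/3}(p^2\delta)^{1/3}\cdot1$ and apply Hölder's inequality over the $n\ell$ pairs $(t,y)$. ∎

**Theorem 1** Let $Y_t$ take at most $n$ values, and suppose the law of $(\xi_t,Y_{t+1})$ given the past depends only on $(t,Y_t)$. Assume that
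$$\mathbb E[\xi_t\mid Y_t]=0,\qquad|\xi_t|\le C_0,\qquad v_t(Y_t):=\mathbb E[\xi_t^2\mid Y_t]\ge v_{\min}>0.$$
Let $|b_t|\le C_0$, and let $B,V$ be the averages of $b_t(Y_t),v_t(Y_t)$ over $t<T$. Then $\tilde X=B+T^{-1/2}\sum_{t<T}\xi_t$ satisfies
$$\sup_x\Big|P(\tilde X\le x)-\mathbb E\,\Phi\Big(\frac{x-B}{\sqrt V}\Big)\Big|\le C\Big(\frac n{\sqrt T}\Big)^{1/3},$$
where $C$ depends only on $C_0$ and $v_{\min}$.

*Proof.* Put $\varepsilon=(n/\sqrt T)^{1/3}$. We may assume $\varepsilon\le1$. For $|\lambda|\le\sqrt T$, define operators
$$P_tu(y)=e^{i\lambda b_t(y)/T}\,\mathbb E\big[e^{i\lambda\xi_t/\sqrt T}u(Y_{t+1})\mid Y_t=y\big],$$
$$Q_tu(y)=e^{i\lambda b_t(y)/T-\lambda^2v_t(y)/(2T)}\,\mathbb E\big[u(Y_{t+1})\mid Y_t=y\big].$$
Both are contractions in the supremum norm. For a time interval $I$, let $P_I$ and $Q_I$ be their products in chronological order. The two laws in the theorem have characteristic functions $\mathbb E[P_{[0,T)}1(Y_0)]$ and $\mathbb E[Q_{[0,T)}1(Y_0)]$. Let $e(\lambda)$ be the modulus of their difference.

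*One block.* We claim that if $I$ has length $\ell\le T$ and $\lambda^2\ell\le4T$, then
$$\|P_I-Q_I\|\le C|\lambda|(n\ell)^{1/3}T^{-1/2}. \tag{4}$$
Relabel $I$ as $[0,\ell)$. Fix $|u_\ell|\le1$, set $u_t=Q_tu_{t+1}$, and start the chain at $y$. Telescoping gives
$$|(P_I-Q_I)u_\ell(y)|\le\sum_{t<\ell}\mathbb E|(P_t-Q_t)u_{t+1}(Y_t)|.$$
Let $d_t=u_{t+1}(Y_{t+1})-\bar u_t(Y_t)$, which has conditional mean zero. Up to a factor of modulus one, $(P_t-Q_t)u_{t+1}(Y_t)$ equals
$$\mathbb E\big[(e^{i\lambda\xi_t/\sqrt T}-1)d_t\mid Y_t\big]+\bar u_t(Y_t)\Big(\mathbb E\big[e^{i\lambda\xi_t/\sqrt T}\mid Y_t\big]-e^{-\lambda^2v_t(Y_t)/(2T)}\Big).$$
By Taylor expansion, the telescoping sum is at most
$$C|\lambda|T^{-1/2}\sum_{t<\ell}\mathbb E|d_t|+C\ell|\lambda|^3T^{-3/2}.$$
The last term is at most $C|\lambda|T^{-1/2}$. Also $|u_t-\bar u_t|\le C(1+\lambda^2)/T$, so Lemma 1 applies with $D\le C$. This proves (4).

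*All frequencies.* For $|\lambda|\le1$, a single block gives $e(\lambda)\le C|\lambda|\varepsilon$. Now let $1\le|\lambda|\le\Lambda:=c_0\varepsilon^{-3}$, where $c_0\le1$. Split $[0,T)$ into $k=\lfloor\lambda^2\rfloor$ nearly equal blocks, so that $1/2\le\lambda^2\ell/T\le4$ for each. On each block,
$$\|Q_I\|\le e^{-v_{\min}/4},\qquad\|P_I-Q_I\|\le C|\lambda|^{1/3}\varepsilon\le Cc_0^{1/3}.$$
For a small enough constant $c_0$, both $\|P_I\|$ and $\|Q_I\|$ are therefore at most a constant $\varrho<1$. Telescoping over blocks gives
$$e(\lambda)\le Ck\varrho^{k-1}|\lambda|^{1/3}\varepsilon\le C\varepsilon e^{-c\lambda^2}.$$

Esseen's smoothing inequality (Feller 1971, Section XVI.3) bounds the supremum in the theorem by $C\int_{-\Lambda}^{\Lambda}e(\lambda)|\lambda|^{-1}d\lambda+CM/\Lambda$, where $M\le v_{\min}^{-1/2}$ bounds the density of the mixture. This is at most $C\varepsilon+C\varepsilon^3$. ∎

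### 4.2 The Memory Threshold

Three lemmas prepare the application to policies that may use non-greedy actions.

**Lemma 2** Let $B_I,V_I$ be the averages of $b,v$ over an interval $I$ of $\ell$ steps, and let $N_I$ count the non-greedy actions in $I$. For every policy, conditionally on the history before $I$,
$$\mathbb E\operatorname{dist}\big((B_I,V_I),K\big)\le C\big(\ell^{-1/2}+\mathbb EN_I/\ell\big).$$

*Proof.* Let $\hat q$ be the empirical state-action distribution on $I$. Its mass on non-greedy pairs is $N_I/\ell$. Its error in the balance equation at $s'$ is
$$\ell^{-1}\sum_{t\in I}\big(\mathbf 1\{s_{t+1}=s'\}-p(s'|s_t,a_t)\big)+O(1/\ell).$$
The summands are bounded martingale differences, so the mean absolute error is $O(\ell^{-1/2})$. The distance to a fixed nonempty polyhedron is at most a constant times the total violation of its constraints (Hoffman 1952). Apply this to $\hat q$ and $\mathscr Q$. ∎

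**Lemma 3** Along any sequence of policies with $T\to\infty$, every weak limit of $\tilde X$ has full support.

*Proof.* Fix $x_0\in\mathbb R$ and $r>0$, and let $\psi(x)=(r^2-x^2)_+^4$, which is $C^3$. Where $u=r^2-x^2>0$, the values $b,v$ of any state-action pair satisfy
$$(b-x_0)\psi'+\tfrac12v\psi''\ge u^2(24v_{\min}x^2-Cu).$$
The right side is nonnegative for small $u$ and is at least $-Cu^4$ otherwise. So the left side is at least $-C\psi$ everywhere.

Let $Z_t$ be the sum of the first $t$ increments $(b-x_0)/T+\xi/\sqrt T$. Taylor's formula gives
$$\mathbb E\psi(Z_{t+1})\ge(1-C/T)\,\mathbb E\psi(Z_t)-CT^{-3/2}.$$
Hence $\liminf\mathbb E\psi(\tilde X-x_0)\ge e^{-C}r^8>0$, and every limit gives positive mass to $(x_0-r,x_0+r)$. ∎

**Lemma 4** (a) Every policy $\pi$ can be coupled with a policy $\pi'$, whose variables carry primes, so that
$$P(X>\tilde X'+CT^{-1/2})\le CT^{-1/6}$$
and $\pi'$ takes at most $T^{5/6}$ non-greedy actions in expectation. If $\pi$ has $m$ memory states, then $\pi'$ has $m+1$.

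(b) Restricting to greedy policies changes $J_T(\infty)$ by $o(1)$.

*Proof.* (a) Fix a deterministic stationary greedy policy $\pi^\circ$. After each non-greedy action of $\pi$, toss a coin with success probability $T^{-5/6}$. Let $\pi'$ follow $\pi$ until the first success and $\pi^\circ$ afterwards. This gives the claims on memory and on non-greedy actions.

If no success occurs, (1) gives $X\le\tilde X'+CT^{-1/2}$. A success among the first $T^{2/3}$ tosses has probability at most $T^{-1/6}$. If $\pi$ takes more than $T^{2/3}$ non-greedy actions, then $X\le\tilde X-cT^{1/6}+CT^{-1/2}$. By (F2), the event $\tilde X-\tilde X'>cT^{1/6}$ has probability at most $Ce^{-cT^{1/3}}$. These cases prove (a).

(b) Define a greedy policy $\pi''$ that maintains a virtual run of $\pi'$, as follows.

- If the real and virtual states agree and the virtual action is greedy, play it and pass the outcome to the virtual run. Call this step *shared*.
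- If the states agree and the virtual action is not greedy, simulate its outcome privately and take no real step.
- If the states differ, pause the virtual run and follow $\pi^\circ$ until they agree.

When one run reaches $T$ steps, complete the other separately, using $\pi^\circ$ for the real run.

By irreducibility, each pause has bounded expected length. Both runs have the same number of unshared steps. For the run that finishes first, this number is at most the number of non-greedy virtual actions plus the total length of the pauses. Its mean is thus at most $CT^{5/6}$. Whether a step is shared is known before its outcome, so the unshared $\xi_t$ are martingale differences. Consequently $\mathbb E|\tilde X''-\tilde X'|\le CT^{-1/12}$.

Take policies $\pi$ within $o(1)$ of $J_T(\infty)$. Every subsequence has a further subsequence along which $\tilde X'$ converges in law, say to $F$. Then $X''$ also converges to $F$. Lemma 3 makes $F^{-1}$ continuous, so (a) gives $\limsup F_X^{-1}(y)\le F^{-1}(y)$ for each $y$. Since $X\le\tilde X+C$, the bound (3) and Fatou's lemma give $\limsup J(X)\le J(F)=\lim J(X'')$. ∎

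**Theorem 2** If Assumptions 1–3 hold, then the following statements are true.

(a) If $m_T=o(\sqrt T)$, then $\limsup J_T(m_T)\le J_{\rm mix}$. If also $m_T\to\infty$, then $J_T(m_T)\to J_{\rm mix}$.

(b) If $\omega$ has compact support in $(0,1)$, then $J_T(m)\le J_{\rm mix}+C(m/\sqrt T)^{1/3}$ for all $m$ and $T$.

(c) If $m_T/\sqrt T\to\infty$, then $J_T(\infty)-J_T(m_T)\to0$.

Consequently, for each fixed $0<\delta<\Gamma$, the least $m$ with $J_T(m)\ge J_T(\infty)-\delta$ is $\Theta(\sqrt T)$.

*Proof.* Let $\pi$ have $m$ memory states, and put $\varepsilon=(m/\sqrt T)^{1/3}\ge T^{-1/6}$. Apply Theorem 1 to the policy $\pi'$ of Lemma 4, with $Y_t=(s_t,z_t,a_t)$. Let $\nu$ be the law of the projection of $(B',V')$ onto $K$. By Lemma 2, the projection moves this pair by $O(T^{-1/6})$ in mean. The function $\Phi((x-\mu)/\sqrt v)$ is Lipschitz in $(x,\mu,v)$ for $v\ge v_{\min}$. Together with Lemma 4(a), this gives
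$$F_X(x)\ge G_\nu(x)-C\varepsilon\qquad\text{for all }x. \tag{5}$$
The densities of the $G_\nu$ are bounded below on compact sets, uniformly in $\nu$. Hence $F_X^{-1}\le G_\nu^{-1}+C_\beta\varepsilon$ on $[\beta,1-\beta]$ for every $\beta>0$; when $\varepsilon$ is not small, this follows directly from (3). Using (3) outside that interval,
$$J(X)\le J_{\rm mix}+C_\beta\varepsilon+C\int_{(0,1)\setminus[\beta,1-\beta]}(1+|\Phi^{-1}|)\,d\omega. \tag{6}$$
This proves (b) and the upper bound in (a). For the lower bound in (a), approximate an optimal $\nu$ by a finitely supported one, store the drawn $\kappa$ in memory, and use (F1) and (F2).

For (c), choose $\beta=\beta_T\to0$ with $\sqrt T/\beta^2=o(m_T)$. Let a counter $z_t$, started at zero, add an unbiased random rounding of $b(s_t,a_t)/T+\xi_t/\sqrt T$ to the grid $(\beta/\sqrt T)\mathbb Z$. Freeze it once $|z_t|>1/\beta$. It takes $O(\sqrt T/\beta^2)$ values.

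Under any policy, the rounding errors form a martingale of variance at most $\beta^2$. Doob's inequality bounds the probability of freezing by $O(\beta^2)$. So $z_T-\tilde X\to0$ in probability, uniformly over policies.

The pair $(s_t,z_t)$ is the state of an MDP. Given a greedy policy $\pi$, define the greedy policy
$$\hat\pi_t(a|s,z)=P^\pi(a_t=a\mid s_t=s,z_t=z).$$
By induction on $t$, both policies give $(s_t,z_t)$ the same law; this is the argument of Derman and Strauch (1966). Their laws of $X$ therefore converge along the same subsequences to the same limits. Lemma 3, (F2), and Lemma 4(b) now give (c).

The last assertion follows by applying (a) and (c) along subsequences. ∎

The upper bound extends to recurrent policies with a noisy real-valued hidden state.

**Corollary 1** Let $z_t$ take values in $\mathbb R^d$. Suppose its initial law and all its update laws have density at most one with respect to a common measure of total mass $m_T$. If $m_T\log T=o(\sqrt T)$, then $J(X)\le J_{\rm mix}+o(1)$.

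*Proof.* Generate each $z_t$ by rejection sampling from the normalized measure. Draw $\lceil2m_T\log T\rceil$ proposals per step, and their uniform variables, in advance. Each proposal is accepted with probability $1/m_T$, so some step fails with probability $O(1/T)$; on failure use the first proposal. Given the advance draws, the policy only needs to store the index of the chosen proposal. Inequality (5) is preserved under averaging over these draws, and (6) follows with $m=\lceil2m_T\log T\rceil$. ∎

For example, consider any recurrent network with outputs in $[-1,1]^d$ and added $\mathcal N(0,\varsigma^2I)$ noise. It satisfies the density condition with $m_T\le(1+1/\varsigma)^d$.

## 5 CLASSIFICATION OF DISTORTIONS

### 5.1 A Necessary Condition for a Zero Gap

Let $\nu$ attain $J_{\rm mix}$, and let $(\bar\mu,\bar v)\in K$ be its mean. Put $F=G_\nu$ and $f=F'$. Define a locally finite measure $\rho$ on $\mathbb R$ by
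$$\int\psi\,d\rho=\int\frac{\psi(F^{-1}(y))}{f(F^{-1}(y))}\,\omega(dy). \tag{7}$$
This is the weighting in the DRM gradient formula of Glynn et al. (2021). A *test function* is a smooth function of compact support.

**Lemma 5** If $\Gamma=0$, then for every $\kappa'=(\mu',v')\in K$ and every test function $\psi\ge0$,
$$\int\Big[(\mu'-\bar\mu)\psi-\tfrac12(v'-\bar v)\psi'\Big]d\rho\le0. \tag{8}$$

*Proof.* Rescale $\psi$ so that $\psi\le\phi_{(1-\tau)\kappa}$ for all $\kappa\in K$ and $\tau\le1/2$. Draw $\kappa\sim\nu$ and follow $\pi_\kappa$ for $\lfloor(1-\tau)T\rfloor$ steps. If the part of $\tilde X$ collected so far is $x$, switch to $\pi_{\kappa'}$ with probability $\psi(x)/\phi_{(1-\tau)\kappa}(x)$. By (F1), the limiting distribution function is $F+H_\tau$, where
$$H_\tau=\int\psi*(\Phi_{\tau\kappa'}-\Phi_{\tau\kappa})\,\nu(d\kappa).$$
Lemma 3, (F2), and $\Gamma=0$ give $J(F+H_\tau)\le J(F)$.

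The heat equation gives $\partial_\tau(\psi*\Phi_{\tau\kappa})=(-\mu\psi+\frac12v\psi')*\phi_{\tau\kappa}$. Hence, uniformly as $\tau\to0$,
$$H_\tau/\tau\to H:=-(\mu'-\bar\mu)\psi+\tfrac12(v'-\bar v)\psi'.$$
Since $\psi$ has compact support, the same identity gives, for all small $\tau$,
$$|H_\tau(x)|\le C\tau e^{-x^2/v_{\min}}\le C'\tau\inf_{|x'-x|\le1}f(x').$$
Therefore $F(x-C'\tau)\le F(x)+H_\tau(x)\le F(x+C'\tau)$. So the $y$-quantile $x_\tau$ of $F+H_\tau$ is within $C'\tau$ of $x_0=F^{-1}(y)$, uniformly in $y$.

From $F(x_\tau)-F(x_0)=-H_\tau(x_\tau)$ we get $(x_\tau-x_0)/\tau\to-H(x_0)/f(x_0)$. By bounded convergence,
$$0\ge\lim_{\tau\to0}\frac{J(F+H_\tau)-J(F)}\tau=-\int H\,d\rho,$$
which is (8). ∎

### 5.2 The Wang Transform

A first-order condition cannot establish a zero gap for risk-averse distortions, because $J$ is then convex in $F$. In that case we use a discrete Girsanov change of measure, in the spirit of the link between (2) and Black–Scholes pricing noted by Wang (2000).

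**Lemma 6** For the Wang transform with parameter $\alpha$,
$$J_T(\infty)\to J^*:=\max_{(\mu,v)\in K}(\mu+\alpha\sqrt v).$$
The limit is attained by the stationary policy $\pi_{\kappa^*}$ at a maximizer $\kappa^*=(\mu^*,v^*)$.

*Proof.* Since $J(\Phi_\kappa)=\mu+\alpha\sqrt v$, the policy $\pi_{\kappa^*}$ achieves $J^*$ in the limit. By Lemma 4(b), it remains to show that $\limsup J(\tilde X)\le J^*$ for every sequence of greedy policies.

Split the horizon into blocks $I_j$ with lengths of order $T^{1/4}$. Let $\tau_j=|I_j|/T$, and let $\mathbb E_j$ condition on the history before $I_j$. Define
$$\Xi_j=T^{-1/2}\sum_{t\in I_j}\xi_t,\qquad X_j=\tau_jB_{I_j}+\Xi_j,\qquad(\mu_j,\sigma_j^2)=\mathbb E_j(B_{I_j},V_{I_j}).$$
Then $\tilde X=\sum_jX_j$, $\mathbb E_j\Xi_j=0$, $\mathbb E_j\Xi_j^2=\tau_j\sigma_j^2$, and $|\Xi_j|\le CT^{-1/4}$. By Lemma 2 and the convexity of $K$, each $(\mu_j,\sigma_j^2)$ is within $CT^{-1/8}$ of $K$. The blockwise $o(1)$ terms below are uniform over blocks and histories.

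*Case $\alpha>0$.* Put $\lambda=\alpha/\sqrt{v^*}$. First-order optimality of $\kappa^*$ on the convex set $K$ gives $\mu+\lambda v/2\le\mu^*+\lambda v^*/2$ throughout $K$. Thus
$$\mathbb E_je^{\lambda X_j}=1+\tau_j\big(\lambda\mu_j+\tfrac12\lambda^2\sigma_j^2+o(1)\big)\le\exp\big\{\tau_j\big(\lambda\mu^*+\tfrac12\alpha^2+o(1)\big)\big\}.$$
Iterating gives $\log\mathbb Ee^{\lambda\tilde X}\le\lambda\mu^*+\alpha^2/2+o(1)$. By Jensen's inequality under $\omega$ and by (2),
$$\lambda J(\tilde X)\le\log\int_0^1e^{\lambda F_{\tilde X}^{-1}(y)}dy+\int\log\frac{d\omega}{dy}\,d\omega=\log\mathbb Ee^{\lambda\tilde X}+\frac{\alpha^2}2 .$$
Hence $J(\tilde X)\le\mu^*+\alpha^2/\lambda+o(1)=J^*+o(1)$.

*Case $\alpha\le0$.* For large $T$, the products $L_j=\prod_{i\le j}(1+\alpha\Xi_i/\sigma_i)$ form a positive martingale of mean one. Let $L$ be its final value. Then
$$\mathbb E[L\tilde X]=\sum_j\mathbb E[L_jX_j]=\sum_j\tau_j\,\mathbb E\big[L_{j-1}(\mu_j+\alpha\sigma_j+o(1))\big]\le J^*+o(1). \tag{9}$$

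The conditional variances of the $\Xi_j/\sigma_j$ sum to exactly one. By (F1), their sum converges in law to a standard normal $Z$. The sum of their squares has mean one and variance $O(T^{-1/2})$. Expanding $\log L$ therefore shows that $L$ converges in law to $e^{\alpha Z-\alpha^2/2}$, whatever the policies.

Moreover, $\mathbb EL^4\le\prod_j(1+C\tau_j)\le C$. Since $\alpha\le0$, the functions $y\mapsto F_L^{-1}(1-y)$ thus converge in $L^2(0,1)$ to the density in (2). The expectation of a product is smallest when its factors are oppositely ordered, and $\tilde X$ is bounded in $L^2$. Hence
$$\mathbb E[L\tilde X]\ge\int_0^1F_L^{-1}(1-y)F_{\tilde X}^{-1}(y)\,dy=J(\tilde X)+o(1).$$
Combining this with (9) completes the proof. ∎

A *two-lottery model* has one state and two actions. Each action pays a centered uniform reward and may carry a premium.

**Theorem 3** For a distortion $w$ satisfying Assumption 3, the following are equivalent.

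(i) $w$ is a Wang transform.

(ii) In every model, some stationary memoryless policy has $J(X)=J_T(\infty)-o(1)$.

(iii) $\Gamma=0$ in every two-lottery model.

Every other distortion therefore has a two-lottery model in which $\Theta(\sqrt T)$ memory states are necessary and sufficient for each small fixed accuracy.

*Proof.* Lemma 6 shows that (i) implies (ii), and Theorem 2(a) shows that (ii) implies (iii).

Assume (iii), and put $\alpha=\int\Phi^{-1}d\omega$. For $0<\beta<1$, take lotteries with variances $1\pm\beta$ and premiums $\mp\alpha\beta/2$. Then $K$ is a segment through $(0,1)$ with direction $(-\alpha/2,1)$. Let $\rho_\beta$ be the measure (7) for this model. Apply Lemma 5 with an endpoint $\kappa'\ne(\bar\mu,\bar v)$. It gives a sign $e_\beta\in\{-1,1\}$ such that
$$e_\beta\int(\alpha\psi+\psi')\,d\rho_\beta\ge0\qquad\text{for all test functions }\psi\ge0 .$$

Let $\beta\to0$ along a sequence on which the sign is a constant $e$. Then $F\to\Phi$ and $f\to\phi$ uniformly. By bounded convergence in (7), the linear functional
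$$\mathcal L(\psi)=e\int(\alpha\psi+\psi')\,d\rho_0$$
is nonnegative on nonnegative test functions, where $\rho_0$ is (7) with $F=\Phi$. The measure $\phi\rho_0$ is the image of $\omega$ under $\Phi^{-1}$, so it is a probability measure with mean $\alpha$.

Take a test function $0\le\chi\le1$ equal to one near zero, and let $\chi_j(x)=\chi(x/j)$. By dominated convergence,
$$\mathcal L(\phi\chi_j)=e\int\big[(\alpha-x)\chi_j+\chi_j'\big]\phi\,d\rho_0\longrightarrow0 .$$
Every test function $\psi\ge0$ is at most $C_\psi\phi\chi_j$ for all large $j$. Positivity thus forces $\mathcal L(\psi)=0$.

It follows that $\rho_0'=\alpha\rho_0$ in the sense of distributions, so $\rho_0$ is a multiple of $e^{\alpha x}dx$. Therefore $\phi\rho_0=\mathcal N(\alpha,1)$, which is (2). The last assertion follows from Theorem 2. ∎

### 5.3 The Gap in a Given Model

**Theorem 4** Let Assumptions 1–3 hold.

(a) Suppose $b=0$ and $K=\{0\}\times[v_-,v_+]$ with $v_-<v_+$. Then $\Gamma>0$ if and only if $w$ is neither convex nor concave. If $w$ is convex or concave, a stationary memoryless policy is asymptotically optimal.

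(b) If $\omega$ has finite support and $K$ contains points with different variances, then $\Gamma>0$.

(c) For lower-tail CVaR, where $\omega$ is uniform on $(0,\alpha)$ with $0<\alpha<1$, we have $\Gamma>0$ unless one point of $K$ has both the largest mean and the smallest variance.

*Proof.* (a) Suppose $\Gamma=0$, and choose $v'\ne\bar v$ in (8). Then the distributional derivative of $\rho$ has one sign, so $\rho$ has a monotone density $u$. By (7), $\omega$ has the monotone density $u\circ F^{-1}$. Hence $w$ is convex or concave.

For the converse, suppose $\mathbb E[Z_2\mid Z_1]=Z_1$. Then $\int_y^1F_{Z_1}^{-1}\le\int_y^1F_{Z_2}^{-1}$ for all $y$, with equality at $y=0$ (Shaked and Shanthikumar 2007, Section 3.A). So $J(Z_1)\le J(Z_2)$ for concave $w$, and the reverse holds for convex $w$.

By Lemma 4(b), it suffices to consider greedy policies. For these, $\tilde X$ is the final value of a martingale, and by Lemma 2 the distance from $V$ to $[v_-,v_+]$ tends to zero in probability.

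- For convex $w$, stop the martingale if its accumulated conditional variance reaches $v_-$.
- For concave $w$, append $T$ increments $\pm\sqrt{(v_+-V)^+/T}$ with independent fair signs.

In each case $J$ does not decrease. By (F1) and (F2), the new value tends to the DRM of $\mathcal N(0,v_-)$ or $\mathcal N(0,v_+)$, respectively. The policies $\pi_{(0,v_-)}$ and $\pi_{(0,v_+)}$ attain these limits.

(b) Here $\rho$ consists of finitely many atoms. Choose $\psi\ge0$ supported near one atom and equal to one there. Its derivative at the atom can be any real number, so (8) fails for $v'\ne\bar v$.

(c) Here $\rho$ is a multiple of Lebesgue measure on $(-\infty,x_\alpha)$, where $x_\alpha=F^{-1}(\alpha)$. If $\Gamma=0$, then (8) reads
$$(\mu'-\bar\mu)\int_{-\infty}^{x_\alpha}\psi\le\tfrac12(v'-\bar v)\psi(x_\alpha).$$
A bump to the left of $x_\alpha$ gives $\mu'\le\bar\mu$. Narrow bumps at $x_\alpha$ give $v'\ge\bar v$. Both hold for every point of $K$. ∎

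Part (b) covers VaR. It also covers the finite weighted sum of quantiles that Jiang et al. (2024) optimize in place of $J$.

## 6 FAIR LOTTERY

Consider two lotteries paying $\mathrm{Uniform}(-l_1,l_1)$ and $\mathrm{Uniform}(-l_2,l_2)$, with $0<l_1<l_2$ and no premiums. Apart from the random relabeling of the options and the long undiscounted horizon, this is the first experiment of Jiang et al. (2024).

Theorem 4(a) separates their four criteria. Their CVaR and Wang distortions are concave and convex, respectively, and need no memory. Their VaR distortion has a jump, and their CPT distortion has infinite slope at both endpoints. These two are neither convex nor concave, so both need order $\sqrt T$ states.

We now show that the rate in Theorem 2(b), and hence in Theorem 1, cannot be improved.

**Theorem 5** Fix $0<\gamma\le1/2$. For all large $T$ and all $T^\gamma\le m\le\sqrt T$, the supremum of the median of $R_T$ over policies with $m$ memory states lies between $c(mT)^{1/3}$ and $C(mT)^{1/3}$. The constants depend only on $\gamma,l_1,l_2$.

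*Proof.* Every $G_\nu$ is symmetric, so $J_{\rm mix}=0$ and Theorem 2(b) gives the upper bound. For the lower bound, the policy plays lottery 1 for $\lfloor T/2\rfloor$ steps and computes a sign $\chi$ correlated with its winnings. It then plays lottery 1 if $\chi=1$ and lottery 2 otherwise.

*Gates.* A gate of order $k$ reads $k^2$ signs and adds them to a counter that starts at zero and sticks at $\pm k$. If the final value is $W$, it outputs a random sign $\chi$ with conditional mean $W/k$.

Suppose the input signs come from i.i.d. pairs $(\chi_i,S_i)$ whose law is invariant under a joint change of sign. Then $(\chi,S)$, with $S=\sum_iS_i$, has the same invariance. Let $\zeta$ be the sticking time. Kolmogorov's inequality gives $P(\zeta\le j)\le j/k^2$, so $\mathbb E[\zeta\wedge k^2]\ge k^2/2$. Since $\mathbb E[S_i\mid\chi_i]=\chi_i\mathbb E[\chi_1S_1]$,
$$\mathbb E[\chi S]=\frac{\mathbb E[W\sum_i\chi_i]}k\,\mathbb E[\chi_1S_1]=\frac{\mathbb E[\zeta\wedge k^2]}k\,\mathbb E[\chi_1S_1]. \tag{10}$$

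Fix an integer $d>1/(3\gamma)$ and a small $\delta>0$. Form a tree whose bottom gates have order $k_0=\lfloor\delta m\rfloor$ and read signs of rewards. Above them, place $d$ levels of gates of order $k=\lfloor(T/m^2)^{1/(3d)}\rfloor$. The tree reads $A^2$ rewards, where $A=k_0k^d$ satisfies
$$2^{-d-1}\delta(mT)^{1/3}\le A\le\delta\sqrt T.$$
Let $S$ be the sum of these rewards and $\chi$ the output of the tree. By (10), $\mathbb E[\chi S]\ge2^{-d-2}l_1A$.

*Scheduling.* A bottom gate takes $k_0^2$ steps and $2k_0+1$ states. An upper gate runs $k^2$ rounds. Each round has $2k+1$ slots, one for each counter value, and each slot is as long as one evaluation of the gate below.

While waiting, the memory holds the counter and a flag recording whether the current round has been served. When the slot matching an unserved counter begins, the policy discards the counter and runs the gate below. At the end of the slot, the clock reveals the discarded value. The policy then updates the counter and sets the flag. Each round thus evaluates exactly one lower gate, and the state counts of the levels add instead of multiplying.

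The tree uses at most $2k_0+1+2d(2k+1)$ states. This is at most $m$ for small $\delta$ and large $T$, because $k=o(m)$. Its running time is at most $k_0^2(3k^3)^d\le3^d\delta^2T$, which is below $\lfloor T/2\rfloor$ for small $\delta$.

*The median.* Whether a reward is read is decided before it is drawn. The read and unread rewards of the first half can therefore be drawn from two independent i.i.d. sequences. Given $(\chi,S)$, the remainder $R_T-S$ is a sum of independent centered uniforms with total variance $T\sigma_\chi^2$. Here $\sigma_{\pm1}$ are deterministic, bounded above and away from zero, and satisfy $1/\sigma_1-1/\sigma_{-1}\ge c$. Hence
$$\mathbb E[S/\sigma_\chi]=\tfrac12(1/\sigma_1-1/\sigma_{-1})\,\mathbb E[\chi S]\ge cA.$$
We also have $\mathbb E|S|^3\le CA^3$ and $\Phi(u)=\frac12+\phi(0)u+O(|u|^3)$. For $0\le x\le A$, the Berry–Esseen theorem for independent summands gives
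$$P(R_T>x)=\mathbb E\,\Phi\Big(\frac{S-x}{\sigma_\chi\sqrt T}\Big)+O(T^{-1/2})\ge\frac12+\frac{cA-Cx-C\delta^2A-C}{\sqrt T},$$
with $c\le C$ independent of $\delta$. Take $x=cA/(2C)$ and $\delta$ small. Since $A\to\infty$, this probability exceeds $1/2$ for large $T$. The median is then at least $x$, which has order $(mT)^{1/3}$. ∎

## 7 CONCLUSION

In finite ergodic MDPs with bounded nondegenerate rewards and a long undiscounted horizon, the value of memory under a DRM changes at order $\sqrt T$ states. Below this order, the best limiting value is that of a normal mixture, which can be reached without observing any reward. Above it, a rounded counter is asymptotically optimal. With premiums of order $T^{-1/2}$ allowed, Wang transforms are exactly the distortions for which a stationary policy always suffices. For every other distortion, some model has a loss that no improvement in gradient estimation can remove without enlarging the memory. Discounted returns, continuous state spaces, and the exact value when $m$ is a fixed multiple of $\sqrt T$ are not covered here.
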